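# The Exact Range of the Regularization Parameter for Coefficient Regularization with Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the parameters $\lambda$ for which $l_2$-coefficient regularized regression with a Lipschitz loss is consistent. Suppose that the $m$ centers are fixed in advance and are only known to become dense. For the class of all universal continuous kernels, the only admissible order is $\lambda\asymp m^{-1}$. For each universal Mercer kernel, however smooth, the admissible range is exactly $m^{-2}\lesssim\lambda\lesssim m^{-1}$. If instead the centers are the sample points and the kernel is Gaussian, the range is exactly $m^{-3}\lesssim\lambda\to0$. We also prove a sharp capacity independent sample error bound of order $(\lambda m^2)^{-1/3}$ for Mercer kernels.

**Key Words:** Coefficient regularization, Lipschitz loss, universal consistency, choice of centers, indefinite kernel, vector balancing.

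## 1 Introduction

Coefficient regularization, studied in learning theory by Wu and Zhou [15], allows a free choice of the kernel and of the points where it is centered. This paper asks how those choices restrict the regularization parameter.

Let $X$ be a compact metric space and let $\rho$ be a Borel probability distribution on $Z=X\times\mathbb R$, with marginal $\rho_X$ and $|\rho|_1=\int|w|\,d\rho<\infty$. Let $z=((x_i,w_i))_{i=1}^m$ be an i.i.d. sample and $\rho_z$ its empirical measure. For a loss $V$ put
$$\mathcal E(f)=\int V(w-f(x))\,d\rho,\qquad \mathcal E_z(f)=\int V(w-f(x))\,d\rho_z ,$$
and let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions.

**Definition 1.** *A Lipschitz loss is a convex, $L$-Lipschitz function $V:\mathbb R\to\mathbb R_+$ with $V(0)=0$ and $V(t)\to\infty$ as $|t|\to\infty$.*

The absolute value, pinball, Huber and $\varepsilon$-insensitive losses are examples. We fix one Lipschitz loss throughout. By convexity there are $a>0$ and $b\ge0$ with
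$$|t|\le aV(t)+b,\qquad t\in\mathbb R. \tag{1}$$
Necessarily $aL\ge1$.

Let $K:X\times X\to\mathbb R$ be continuous, $K_y=K(\cdot,y)$ and $k=\sup|K|$. We call $K$ *universal* if the functions $K_y$ span a dense subspace of $C(X)$. It is a *Mercer kernel* if it is symmetric and positive semi-definite, and then $\mathcal H_K$ denotes its reproducing kernel Hilbert space. Given centers $\overline Y=(y_1,\dots,y_m)$, write $f_\alpha=\sum_j\alpha_jK_{y_j}$. The scheme is
$$\alpha_z=\arg\min_{\alpha\in\mathbb R^m}F_z(\alpha),\qquad F_z(\alpha)=\mathcal E_z(f_\alpha)+\lambda m\|\alpha\|^2,\qquad f_z=f_{\alpha_z}. \tag{2}$$

Sheng and Xiang [10] analyze (2) with generalized gradients. They suggest two choices of centers: a set given in advance that becomes dense in $X$, or the sample points $\overline X=(x_1,\dots,x_m)$. Their sample error estimate has order $1/(\lambda\sqrt m)$. It leads to the condition $m\lambda^2\to\infty$, which is familiar from norm regularization [4]. Their approximation estimate, however, uses centers chosen with knowledge of the target. This leaves a basic question. *For which $\lambda=\lambda_m$ do the two suggested choices of centers give a consistent method?*

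The best general sample error bound that we know for fixed centers is $O(1/(\lambda m))$, due to Sridharan, Shalev-Shwartz and Srebro [11]. Under capacity assumptions, smaller parameters are known to work for classification and for clipped estimators ([12], [13, Chapter 7]). Least squares with sample centers is treated in [6, 14], where positive definiteness is already seen to improve the rates. Lipschitz losses with randomly drawn features or centers are treated in [2, 5]. These works give sufficient conditions on the parameter. Our conditions are necessary and sufficient, and they have the following features.

- Density of the centers guarantees consistency only when $\lambda=O(1/m)$. Neither the bound of [10] nor that of [11] tends to zero there.
- Positive definiteness alone lowers the threshold for $\lambda$ from $m^{-1}$ to $m^{-2}$. For arbitrary dense centers, smoothness does not lower it further.
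- For smooth kernels such as the Gaussian, taking the centers from the sample gains exactly one more power of $m$.

As in [10], the estimator is not clipped.

## 2 Main Results

Let $\alpha^{(\rho)}$ be the minimizer of the noise free objective
$$F(\alpha)=\mathcal E(f_\alpha)+\lambda m\|\alpha\|^2 .$$
We begin with the sample error.

**Theorem 1.** *Let $K$ be a Mercer kernel and let $\overline Y$ be any fixed list of centers. For $0<\delta<1$ put*
$$M=aF(\alpha^{(\rho)})+b\le aL|\rho|_1+b,\qquad \vartheta=\frac{k^2L^2\log^2(e/\delta)}{\lambda m^2}.$$
*There is an absolute constant $C$ such that, with confidence $1-\delta$,*
$$F(\alpha_z)-F(\alpha^{(\rho)})\le\Delta:=C\big[(L^2M^2\vartheta)^{1/3}+a^2L^2\vartheta\big]. \tag{3}$$
*The order is sharp. There are absolute constants $c,C'>0$ such that, for $V(t)=|t|$ and $C'm^{-2}\le\lambda\le m^{-1/2}$, some choice of $X,K,\overline Y,\rho$ with $K$ Mercer, $k=1$, $|w|\le1$ and $\alpha^{(\rho)}=0$ gives*
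$$\mathcal E(f_z)-\mathcal E(f_{\alpha^{(\rho)}})\ge c(\lambda m^2)^{-1/3}$$
*with probability at least $c$.*

For $\lambda\ll m^{-1/2}$, (3) improves the order $1/(\lambda m)$. The same exponent appears in [13, Chapter 7] for clipped estimators under an entropy assumption. Here we need neither clipping nor bounded outputs, and no logarithm of $m$ occurs.

Strong convexity gives
$$\lambda m\|\alpha-\alpha^{(\rho)}\|^2\le F(\alpha)-F(\alpha^{(\rho)}), \tag{4}$$
and $\lambda m\|\alpha^{(\rho)}\|^2\le F(0)\le L|\rho|_1$. Expanding $\|\alpha_z\|^2$ around $\alpha^{(\rho)}$ therefore bounds the sample error in the form used in [10].

**Corollary 1.** *Under the conditions of Theorem 1, with confidence $1-\delta$,*
$$|\mathcal E(f_z)-\mathcal E(f_{\alpha^{(\rho)}})|\le\Delta+2\sqrt{L|\rho|_1\Delta}.$$
*For fixed $\delta$ this tends to zero whenever $m^2\lambda\to\infty$.*

We now turn to consistency. A deterministic sequence $(\overline Y_m)$ of lists of $m$ centers is *dense* if $\sup_{x}\operatorname{dist}(x,\overline Y_m)\to0$. Scheme (2) is *consistent* if $\mathcal E(f_z)\to\mathcal E^*$ in probability for every $\rho$ with $|\rho|_1<\infty$.

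**Theorem 2.** *Let $X=[0,1]^n$ and $\lambda_m>0$.*

*(i) Let $K$ be any universal Mercer kernel. Scheme (2) is consistent for every dense sequence of centers if and only if*
$$\liminf m^2\lambda_m>0\quad\text{and}\quad\limsup m\lambda_m<\infty .$$

*(ii) Scheme (2) is consistent for every universal continuous kernel and every dense sequence of centers if and only if*
$$\liminf m\lambda_m>0\quad\text{and}\quad\limsup m\lambda_m<\infty .$$

For sample centers we single out the kernels
$$K(x,y)=\int_{\mathbb R^n}\cos\langle\xi,x-y\rangle\,\kappa(\xi)\,d\xi,\qquad \kappa>0\text{ even},\qquad\int(1+|\xi|)^{2n+2}\kappa(\xi)\,d\xi<\infty. \tag{5}$$
They are universal Mercer kernels, and they include the Gaussians and the inverse multiquadrics.

**Theorem 3.** *Let $X=[0,1]^n$ and $\overline Y=\overline X$.*

*(i) For every universal Mercer kernel, scheme (2) is consistent if $\lambda_m\to0$ and $\liminf m^2\lambda_m>0$.*

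*(ii) For every kernel (5), scheme (2) is consistent if and only if $\lambda_m\to0$ and $\liminf m^3\lambda_m>0$.*

Part (i) gives only a sufficient condition. We do not determine the threshold for rough kernels with sample centers.

All our counterexamples have bounded outputs. Some of those for Theorem 2 repeat centers, which is only a convenience. For fixed $m$, $\lambda$ and bounded outputs, strong convexity shows that $f_z\in C(X)$ depends continuously on the centers, uniformly in $z$. So the centers can be made distinct while changing $f_z$ by at most $1/m$.

Section 3 proves a uniform deviation inequality and Theorem 1. Section 4 treats the approximation error, constructs the counterexamples, and proves Theorems 2 and 3. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf E$ for expectation, and $\mathbf h=(h(x_1),\dots,h(x_m))^\top$ for a function $h$.

## 3 Sample Error Analysis

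### 3.1 Probabilistic tools

Let $g$ be a standard Gaussian vector in $\mathbb R^m$ and let $\sigma_i$ be independent random signs. We use three standard facts.

**(T1)** (Gaussian concentration and Poincaré inequalities [3].) If $\Phi$ is $s$-Lipschitz and $\mathbf E\Phi(g)=0$, then $P(|\Phi(g)|\ge t)\le2e^{-t^2/(2s^2)}$ and $\mathbf E\Phi(g)^2\le\mathbf E\|\nabla\Phi(g)\|^2$.

**(T2)** (Contraction [9].) If the $\phi_i$ are $L$-Lipschitz and $A$ is a bounded function on a bounded set of vectors $t\in\mathbb R^m$, then
$$\mathbf E\sup_t\Big[A(t)+\sum_i\sigma_i\phi_i(t_i)\Big]\le\mathbf E\sup_t\Big[A(t)+L\sum_i\sigma_it_i\Big].$$

**(T3)** (Talagrand's inequality in Bousquet's form [3, Chapter 12].) Let $\Xi=\sup_\phi\int\phi\,d(\rho-\rho_z)$ over a separable class with $|\phi|\le B$ and $\int\phi^2d\rho\le s^2$. With probability at least $1-e^{-t}$,
$$\Xi\le2\mathbf E\Xi+C\big(s\sqrt{t/m}+Bt/m\big),$$
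where $C$ is absolute.

### 3.2 A uniform deviation inequality

Let $\ell(x,w,t)$ be $L$-Lipschitz in $t$, with $\ell(x,w,0)=0$. For $\eta>0$ and a class $\mathcal B$ containing $0$, define
$$U(\mathcal B)=\sup_{f\in\mathcal B}\Big\{\int\ell(x,w,f(x))\,d(\rho-\rho_z)-2\eta L\int|f|\,d(\rho+\rho_z)\Big\}\ge0 .$$
The subtracted term is an $L^1$ version of the offset used for the square loss in [8]. Put $\mathcal B_R=\{f_\alpha:\sqrt m\|\alpha\|\le R\}$, where the centers are either fixed or equal to $\overline X$.

**Proposition 1.**

*(a) For a Mercer kernel, $\mathbf EU(\mathcal B_R)\le12LkR/(\eta m)$. Moreover, $\mathbf EU(\mathcal B_R)\le R\cdot o(m^{-1})$.*

*(b) For a continuous kernel, $\mathbf EU(\mathcal B_R)\le R\cdot o(m^{-1/2})$.*

*(c) For a kernel (5) on $[0,1]^n$, $\mathbf EU(\{f:\|f\|_K\le R\})\le R\cdot o(m^{-1})$.*

*The $o$-terms depend only on $K,\rho_X,\eta$ and $L$.*

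The proof rests on a balancing lemma. A change of at most $\eta$ in each Gaussian weight reduces sums of size $\sqrt m$ to size $O(1/\eta)$. This is similar in spirit to the self-balancing walk of [1], but the construction is different and loses no logarithm.

**Lemma 1.** *Let $G$ be a Mercer kernel with $G(x,x)\le k_G$, let $x_1,\dots,x_m\in X$, and let $\eta>0$. There is a vector $u$, depending measurably on $g$ and the $x_i$, with $\max_i|u_i|\le\eta$, such that the seminorm*
$$N_m(h)=\big(\mathbf E_g\langle g-u,\mathbf h\rangle^2\big)^{1/2}$$
*satisfies*
$$N_m(h)\le\frac{3\sqrt{k_G}}{\eta}\|h\|_G\quad(h\in\mathcal H_G),\qquad N_m(h)\le2\sqrt m\,\|h\|_\infty\quad(h\in C(X)). \tag{6}$$
*If the $x_i$ are i.i.d., then $\mathbf E\sup_{h\in\mathcal K}N_m(h)^2\to0$ for every compact $\mathcal K\subset\mathcal H_G$.*

**Proof.** Let $\mathbf G=(G(x_i,x_l))_{i,l}$. For $j\ge1$ put
$$\eta_j=2^{-j}\eta,\qquad s_j=8^jk_G/\eta^2,\qquad\Pi_j=\mathbf G(\mathbf G+s_jI)^{-1}.$$
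For $h\in\mathcal H_G$ we have $\mathbf h=\mathbf G^{1/2}\beta$ with $\|\beta\|\le\|h\|_G$. Since $t/(t+s)^2\le1/(4s)$ for $t\ge0$, it follows that
$$\|\Pi_je_i\|^2\le\frac{k_G}{4s_j},\qquad\|(I-\Pi_j)\mathbf h\|\le\frac{\sqrt{s_j}}2\|h\|_G, \tag{7}$$
where the $e_i$ are the coordinate vectors.

Start with $v^0=g$. Let $u^j$ be the vector $\Pi_jv^{j-1}$ with each coordinate clipped to $[-\eta_j,\eta_j]$, and set
$$v^j=\Pi_jv^{j-1}-u^j,\qquad u=\sum_{j\ge1}u^j.$$
Then $|u_i|\le\eta$. By induction, each $v^j$ is an odd, 1-Lipschitz function of $g$. By (T1) and (7),
$$P\big(|(\Pi_jv^{j-1})_i|\ge\eta_j\big)\le\pi_j:=2\exp(-2^{j+1}).$$
Wherever $|(\Pi_jv^{j-1})_i|<\eta_j$, the coordinate $v^j_i$ vanishes on a neighborhood. So for each $\beta\in\mathbb R^m$, almost everywhere,
$$\|\nabla\langle\beta,v^j\rangle\|^2\le\sum_i\beta_i^2\,\mathbf 1\{|(\Pi_jv^{j-1})_i|\ge\eta_j\}.$$
The Poincaré inequality gives $\mathbf E_g\langle\beta,v^j\rangle^2\le\pi_j\|\beta\|^2$. This also holds for $j=0$ with $\pi_0=1$. In particular $v^j\to0$ in mean square.

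Summing the identities $v^{j-1}=(I-\Pi_j)v^{j-1}+u^j+v^j$ gives $g-u=\sum_{j\ge1}(I-\Pi_j)v^{j-1}$. Hence
$$N_m(h)\le\sum_{j\ge1}\sqrt{\pi_{j-1}}\,\|(I-\Pi_j)\mathbf h\|. \tag{8}$$
Since $\sum_j8^{j/2}\sqrt{\pi_{j-1}}<6$ and $\sum_j\sqrt{\pi_{j-1}}<2$, both bounds in (6) follow.

Now let the $x_i$ be i.i.d. We claim that $\mathbf E\|(I-\Pi_j)\mathbf h\|\to0$ for fixed $j$ and $h\in\mathcal H_G$. The operator $L_G\varphi=\int\varphi(x)G_x\,d\rho_X$ is self-adjoint on $\mathcal H_G$, so its null space and range together span a dense subspace. By (7) it suffices to treat these two cases.

If $L_Gh=0$, then $\int h^2d\rho_X=0$ and $\mathbf h=0$ almost surely. If $h=L_G\varphi$, put $h_m=\frac1m\sum_i\varphi(x_i)G_{x_i}$. Then
$$\mathbf E\|h-h_m\|_G^2\le\frac{k_G\|\varphi\|_\infty^2}m,\qquad\|(I-\Pi_j)\mathbf h_m\|=\frac{s_j}m\|\Pi_j\boldsymbol\varphi\|\le\frac{s_j\|\varphi\|_\infty}{\sqrt m}.$$
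Together with (7), this proves the claim.

Dominated convergence in (8) gives $\mathbf EN_m(h)\to0$. By (6), $N_m(h)$ is bounded, so $\mathbf EN_m(h)^2\to0$ as well. The seminorms $N_m$ are uniformly Lipschitz on $\mathcal H_G$, so a finite net extends the conclusion to compact sets. $\square$

**Proof of Proposition 1.** Let $\mathcal B$ be the class in question and let $z'$ be an independent copy of $z$. If $\mathcal B$ is deterministic, put $\mathcal B'=\mathcal B$. For $\mathcal B_R$ with sample centers, let $\mathcal B'$ consist of the expansions over all $2m$ points $x_i,x_i'$ whose coefficient vector has norm at most $R/\sqrt m$. In both cases $\mathcal B'\supset\mathcal B$, and $\mathcal B'$ is unchanged when any $z_i$ is exchanged with $z_i'$.

Replace $\rho$ by $\rho_{z'}$ using Jensen's inequality, and make these exchanges at random. The offset is unchanged by them. Splitting the supremum in two and applying (T2), we obtain
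$$\mathbf EU(\mathcal B)\le\frac{2L}m\mathbf E\sup_{f\in\mathcal B'}\sum_i\big[\sigma_if(x_i)-2\eta|f(x_i)|\big].$$
By Jensen's inequality again, we may replace $\sigma_i$ by $\sqrt{\pi/2}\,g_i$. For the vector $u$ of Lemma 1, formed with any Mercer kernel $G$, we have $\sqrt{\pi/2}\,u_if(x_i)\le2\eta|f(x_i)|$. Therefore
$$\mathbf EU(\mathcal B)\le\frac{\sqrt{2\pi}\,L}m\,\mathbf E\sup_{f\in\mathcal B'}\langle g-u,\mathbf f\rangle. \tag{9}$$
For $\mathcal B_R$ there are at most $2m$ centers, and they do not depend on $g$. The Cauchy–Schwarz inequality gives
$$\mathbf EU(\mathcal B_R)\le\frac{4LR}m\,\mathbf E\sup_{y\in X}N_m(K_y).$$

For (a), take $G=K$. The set $\{K_y\}$ is compact in $\mathcal H_K$ and $\|K_y\|_K\le\sqrt k$, so Lemma 1 gives both assertions.

For (b), take any universal Mercer kernel $G$. One example is $\sum_j2^{-j}\psi_j(x)\psi_j(y)$, with $(\psi_j)$ dense in the unit ball of $C(X)$. Cover the compact set $\{K_y\}\subset C(X)$ by finitely many $\epsilon$-balls centered in $\mathcal H_G$. By (6), $\sup_yN_m(K_y)\le2\epsilon\sqrt m+O(1)$, and $\epsilon$ is arbitrary.

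For (c), let $G$ be the reproducing kernel of the Sobolev space $H^n([0,1]^n)$. The functions $c_\xi=\cos\langle\xi,\cdot\rangle$ and $s_\xi=\sin\langle\xi,\cdot\rangle$ have $G$-norm $O((1+|\xi|)^n)$. The supremum in (9) equals $R\|\sum_i(g_i-u_i)K_{x_i}\|_K$, and
$$\mathbf E\Big\|\sum_i(g_i-u_i)K_{x_i}\Big\|_K^2=\int\mathbf E\big[N_m(c_\xi)^2+N_m(s_\xi)^2\big]\kappa(\xi)\,d\xi .$$
This tends to zero by Lemma 1 and dominated convergence. $\square$

### 3.3 Proof of Theorem 1

*Upper bound.* Write $f^\circ=f_{\alpha^{(\rho)}}$ and
$$\mathcal A=\{f_\alpha-f^\circ:F(\alpha)\le F(\alpha^{(\rho)})+\Delta\}.$$
By (4), $\mathcal A\subset\mathcal B_R$ with $R=\sqrt{\Delta/\lambda}$. Thus $\|h\|_\infty\le kR$ for $h\in\mathcal A$. From $|f_\alpha-f^\circ|\le|w-f_\alpha|+|w-f^\circ|$ and (1), we also have
$$\int|h|\,d\rho\le M_1:=2M+a\Delta,\qquad h\in\mathcal A .$$
Put $t=\log(e/\delta)$ and $Q=kRt/m$. Proposition 1(a), with $\ell(x,w,s)=-L|s|$ and $\eta=1/4$, gives
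$$\mathbf E\sup_{h\in\mathcal A}\int|h|\,d\rho_z\le3M_1+96Q .$$
Next take $\ell(x,w,s)=V(w-f^\circ(x)-s)-V(w-f^\circ(x))$ and
$$\Xi=\sup_{h\in\mathcal A}\int\ell(x,w,h(x))\,d(\rho-\rho_z).$$
For every $\eta>0$, the same proposition yields
$$\mathbf E\Xi\le12LQ/\eta+2\eta L(4M_1+96Q).$$
Optimize over $\eta$ and apply (T3) with $B=LkR$ and $s^2=L^2kRM_1$. Since $LQ=\sqrt{\Delta\vartheta}$, with confidence $1-\delta$ we have
$$\Xi\le C_1\Big[\sqrt{L(2M+a\Delta)}\,(\Delta\vartheta)^{1/4}+\sqrt{\Delta\vartheta}\Big],$$
where $C_1$ is absolute. Since $aL\ge1$, the right side is less than $\Delta$ when the constant in (3) is large enough.

If (3) fails, the segment from $\alpha^{(\rho)}$ to $\alpha_z$ contains a point $\alpha$ with $F(\alpha)=F(\alpha^{(\rho)})+\Delta$. Convexity gives $F_z(\alpha)\le F_z(\alpha^{(\rho)})$, so $\Xi\ge\Delta$. This proves (3).

*Sharpness.* Put $d=\lfloor(\lambda^2m)^{-1/3}\rfloor$, $\nu=m/d$ and $\theta=\nu^{-1/2}$. Then
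$$(\lambda m^2)^{2/3}\le\nu\le2(\lambda m^2)^{2/3},\qquad\lambda md\le\sqrt\nu .$$
Let $X$ have $d$ points, let $K$ be the identity matrix, and let $\rho_X$ be uniform. Place at least $m/(2d)$ centers at each point. Independently of $x$, let $w=0$ with probability $\theta$, and let $w$ be a fair sign otherwise. For $|f|\le1$,
$$\mathcal E(f)-\mathcal E(0)=\theta\int|f|\,d\rho_X,$$
so $\alpha^{(\rho)}=0$.

Problem (2) separates over the points. At a point $x$ with $N_x$ centers, $f_z(x)$ minimizes
$$s\mapsto\frac1m\sum_{i:x_i=x}|w_i-s|+\frac{\lambda m}{N_x}s^2 .$$
Hence $|f_z(x)|\le1$. Let $n_+,n_-,n_0$ count the labels at $x$. The left derivative at $s=1$ shows that $f_z(x)=1$ whenever $n_+-n_--n_0\ge4\sqrt\nu$.

This count is a sum of independent variables bounded by one, with mean $-\sqrt\nu$ and variance $\nu-1/d$. By the Berry–Esseen theorem, the event has probability at least an absolute constant $c_1>0$ once $C'$ is large. So $\mathcal E(f_z)-\mathcal E(0)$ lies in $[0,\theta]$ and has mean at least $c_1\theta$. It is therefore at least $c_1\theta/2$ with probability at least $c_1/2$. $\square$

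## 4 Approximation Error and Consistency

From now on $X=[0,1]^n$.

### 4.1 The approximation error

**Proposition 2.** *Let $K$ be universal.*

*(a) If the centers are dense and $\limsup m\lambda_m<\infty$, then $\limsup F_z(\alpha_z)\le\mathcal E^*$ almost surely. The same holds if $K$ is Mercer, $\overline Y=\overline X$ and $\lambda_m\to0$.*

*(b) If $\limsup m\lambda_m=\infty$, then (2) is inconsistent for some dense sequence. If $\lambda_m\not\to0$, it is inconsistent for every choice of centers.*

**Proof of (a).** Let $S=X$ in the first case and $S=\operatorname{supp}\rho_X$ in the second. The functions $K_t$, $t\in S$, span a dense subspace of $C(S)$. In the second case this holds because orthogonal projection in $\mathcal H_K$ onto their closed span preserves values on $S$.

By (1), functions of finite risk belong to $L^1(\rho_X)$, where $\mathcal E$ is continuous. Given $\epsilon>0$, we can therefore choose a finite sum $f=\sum_lc_lK_{t_l}$, with distinct $t_l\in S$, such that $\mathcal E(f)\le\mathcal E^*+\epsilon$. Choose disjoint open balls $B_l$ around the $t_l$ with
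$$\sum_l|c_l|\sup_{y\in B_l}\|K_y-K_{t_l}\|_\infty\le\epsilon .$$
Divide $c_l$ equally among the $n_l$ centers in $B_l$. The resulting vector satisfies
$$\|f_\alpha-f\|_\infty\le\epsilon,\qquad\lambda m\|\alpha\|^2=\lambda m\sum_lc_l^2/n_l. \tag{10}$$
For dense centers $n_l\to\infty$. For sample centers $n_l/m\to\rho_X(B_l)>0$ almost surely. In both cases the penalty tends to zero. The law of large numbers gives $\limsup F_z(\alpha_z)\le\mathcal E^*+(1+L)\epsilon$.

**Proof of (b).** Fix $y_0$ and two distinct points $s_1,s_2$. Choose $c_1,c_2$ with $|c_1|+|c_2|=1$ and $\sum_ic_iK(s_i,y_0)=0$. Let $\rho$ give mass $|c_i|$ to $(s_i,T\operatorname{sign}c_i)$, where $T>b$. Then $\mathcal E^*=0$ and $\lambda m\|\alpha_z\|^2\le LT$.

Along a subsequence with $m\lambda_m\to\infty$, use $n_m\le m$ increasingly dense centers, where $n_m=o(m\lambda_m)$, and put all remaining centers at $y_0$. Use any dense sequence for the other $m$. Along the subsequence,
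$$\Big|\sum_ic_if_z(s_i)\Big|\le k\sqrt{n_m}\,\|\alpha_z\|\to0.$$
Hence $a\mathcal E(f_z)+b\ge\int|w-f_z|\,d\rho\ge T-o(1)$, and consistency fails.

If $\lambda_m\ge c>0$ along a subsequence, take $\rho$ concentrated at $(s_1,T)$. There $|f_z|\le k\sqrt{LT/c}$, so consistency fails for large $T$. $\square$

Formula (10) also shows that evenly spread centers, such as regular grids, need only $\lambda_m\to0$ in part (a). The restriction $\lambda_m=O(1/m)$ arises when nothing but density is known.

### 4.2 Necessity of the thresholds $m^{-2}$ and $m^{-3}$

An unclipped estimator can be very large on a set missed by the sample. This phenomenon is known for least squares [7, Chapter 10]. We show that it occurs for (2) as soon as $\lambda$ falls below the stated orders.

**Proposition 3.** *Scheme (2) is inconsistent in each of the following cases.*

*(A) $K$ is universal, $\liminf m^2\lambda_m=0$, and the centers are a suitable dense sequence.*

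*(B) $K$ has the form (5), $\liminf m^3\lambda_m=0$, and $\overline Y=\overline X$.*

We build the distribution in stages. Put $T=2(a+b)+2$. For a nonempty finite set $D$, write $\|f\|_D=|D|^{-1}\sum_{x\in D}|f(x)|$.

**Lemma 2.** *Assume the conditions on $K$ and $\lambda_m$ in (A) or (B). Let $S\subset X$ be finite, with labels $w_s\in\{0,T\}$, and let $\epsilon>0$. For arbitrarily large $m$ there exist*

- *distinct points $p,q,r\notin S$, with labels $w_p=w_r=0$ and $w_q=T$,*
- *a nonempty finite set $D$ disjoint from $S\cup\{p,q,r\}$,*
- *in case (A), an $\epsilon$-dense list of $m$ centers,*

*with the following property. Suppose that a sample of size $m$ consists of the labeled points of $S\cup\{p,q,r\}$, with $r$ occurring once and every other point at least $\epsilon m$ times. Then $\|f_z\|_D\ge m/\epsilon$.*

**Proof.** In each case we shall exhibit coefficients with $F_z(\alpha)\le\epsilon$. It then follows that $V(w_s-f_z(s))\le1$ on $S\cup\{p,q\}$. By (1),
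$$|f_z(s)|\le2T\quad(s\in S\cup\{p,q\}),\qquad f_z(q)-f_z(p)\ge2. \tag{11}$$
Fix an interior point $p\notin S$ and put $S'=S\cup\{p\}$. Constants below do not depend on $m$.

*Case (A).* By universality there are finite kernel expansions $\ell_s$, $s\in S'$, with $\ell_s(s')=\delta_{ss'}$ on $S'$. Choose a nondegenerate segment $[p,p']$, disjoint from $S$, on which
$$2T\sum_{s\in S'}|\ell_s(x)-\ell_s(p)|\le1. \tag{12}$$
Choose a finite $\epsilon$-dense set $Y_0$ such that $\mathcal L=\operatorname{span}\{K_y:y\in Y_0\}$ contains all the $\ell_s$, and also a function that vanishes on $S'$ but not at $p'$. As centers, repeat the points of $Y_0$ as evenly as possible.

Since $\mathcal L$ is finite dimensional, there is a finite $D\subset X\setminus S'$ for which $\|\cdot\|_D$ is a norm on $\mathcal L$. Thus, for some $C_1>0$,
$$\Big\|f-\sum_{s\in S'}f(s)\ell_s\Big\|_\infty\le C_1\|f\|_D,\qquad f\in\mathcal L .$$
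The function
$$\Omega(x)=\max\{h(x):h\in\mathcal L,\ h|_{S'}=0,\ \|h\|_\infty\le1\}$$
is continuous, and $\Omega(p)=0<\Omega(p')$. For large $m$, choose $q\in[p,p']$ with $\Omega(q)=\epsilon/(C_1m)$. Since $\Omega$ takes finitely many values on $D\cup S'$, this $q$ lies outside $D\cup S'$ when $m$ is large.

Add to $\sum_sw_s\ell_s$ a suitable multiple of a function attaining $\Omega(q)$. This gives $\tilde f\in\mathcal L$ that fits the labels on $S'\cup\{q\}$, with $\|\tilde f\|_\infty=O(m)$. Spreading its coefficients over the repeated centers gives $m\|\alpha\|^2=O(m^2)$. Choose a new point $r\notin D$ so close to $p$ that $|\tilde f(r)|\le1$. Then
$$F_z(\alpha)\le L/m+O(\lambda_mm^2)\le\epsilon$$
for arbitrarily large $m$.

By (11) and (12), the function $f_0=f_z-\sum_sf_z(s)\ell_s$ satisfies $f_0(q)\ge1$. It belongs to $\mathcal L$ and vanishes on $S'$. Hence
$$1\le\Omega(q)\|f_0\|_\infty\le\frac\epsilon m\|f_z\|_D .$$

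*Case (B).* Fix a unit vector $e$ and put $\Psi(t)=K_{p+te}$ for small $|t|$. The correspondence $K_x\mapsto e^{i\langle\xi,x\rangle}$ extends to an isometry into $L^2(\kappa\,d\xi)$. Since $\kappa$ has a fourth moment, $\Psi$ is twice continuously differentiable in $\mathcal H_K$. Since $\kappa>0$, the vectors
$$K_s\ (s\in S),\quad\Psi(0),\quad\Psi'(0),\quad\Psi''(0) \tag{13}$$
are linearly independent. Choose a finite $D\subset X\setminus S'$ for which $\|\cdot\|_D$ is a norm on their span.

Take $q=p+\omega e$ and $r=p+\gamma e$, with $0<\omega<\gamma$. The hypothesis space is spanned by the $K_s$, $s\in S'\cup\{q,r\}$. In terms of divided differences, it has the basis
$$K_s\ (s\in S),\quad\Psi(0),\quad\Psi[0,\omega],\quad2\Psi[0,\omega,\gamma].$$
This basis tends to (13) as $\gamma\to0$, uniformly in $\omega$. So for all small $\gamma$, every $f$ in the hypothesis space satisfies $\|f\|_K\le C_1\|f\|_D$, and consequently
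$$|f(q)-f(p)|\le C_2\,\omega\|f\|_D .$$
Here $C_1,C_2$ are independent of $\omega$ and $\gamma$. Put $\omega=\epsilon/(C_2m)$. The conclusion will then follow from (11).

It remains to make $F_z$ small. Let $P$ be the orthogonal projection onto the functions of $\mathcal H_K$ that vanish on $S'$, and put $h_t=P\Psi(t)/t$. Then $h_t\to P\Psi'(0)\ne0$ as $t\to0$, and
$$h_\gamma(r)=\gamma\|h_\gamma\|_K^2,\qquad h_\gamma(q)=\omega\langle h_\gamma,h_\omega\rangle_K .$$
For small $\gamma$ we have $\langle h_\gamma,h_\omega\rangle_K\ge\frac12\|h_\gamma\|_K^2>0$ for all $\omega<\gamma$.

Let $f_1\in\operatorname{span}\{K_s:s\in S'\}$ fit the labels on $S'$, and set
$$\tilde f=f_1+(T-f_1(q))\,\frac{h_\gamma}{h_\gamma(q)} .$$
This function fits the labels on $S'\cup\{q\}$, so
$$\mathcal E_z(\tilde f)\le\frac Lm|\tilde f(r)|\le\frac{L\|f_1\|_\infty}m+\frac{2LC_2(T+\|f_1\|_\infty)}\epsilon\,\gamma .$$
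Fix $\gamma$ so small that the last term is at most $\epsilon/2$ and the segment $[p,r]$ misses $S\cup D$. With $\gamma$ fixed, $\tilde f$ is a combination of the $K_s$, $s\in S'\cup\{r\}$, with coefficients $O(m)$. Using one occurrence of each of these centers gives a penalty $O(\lambda_mm^3)$. Hence $F_z(\alpha)\le\epsilon$ for arbitrarily large $m$. $\square$

**Proof of Proposition 3.** Start with $S_0=\{x_0\}$, labeled $0$, and $m_0=16$. At stage $j$, choose $0<\epsilon_j\le1/j$ such that $2\epsilon_j$ is smaller than $1/m_{j-1}$ and than every point mass assigned so far. Apply Lemma 2 to $S_{j-1}$ and $\epsilon_j$, with
$$m_j\ge\max\{2m_{j-1},\,j/\epsilon_j^2\}.$$
Give each of $p_j,q_j$ mass $1/m_{j-1}$, and give $r_j$ mass $1/m_j$. Spread mass $1/m_j$ uniformly over $D_j$, with label $0$. Add all these points to $S_{j-1}$ to form $S_j$.

The total mass assigned is less than $1/2$, and we give the rest to $x_0$. This defines $\rho$, with $\mathcal E^*=0$. In case (A), complete the chosen lists of centers to a dense sequence.

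The mass outside $S_{j-1}\cup\{p_j,q_j\}$ is at most $8/m_j$. So with probability at least $(1-8/m_j)^{m_j-1}$, a sample of size $m_j$ contains $r_j$ exactly once and otherwise lies in that set. By Chebyshev's inequality, the probability that some point of that set has frequency below $\epsilon_j$ is at most $1/(m_j\epsilon_j^2)\le1/j$.

Lemma 2 therefore applies with probability at least $e^{-8}-o(1)$. On this event,
$$a\mathcal E(f_z)+b\ge\int|w-f_z|\,d\rho\ge\frac{\|f_z\|_{D_j}}{m_j}\ge j .$$
Thus consistency fails. $\square$

### 4.3 Necessity of the threshold $m^{-1}$

Without positive definiteness, the scheme can fit noise at a much larger value of $\lambda$.

**Proposition 4.** *If $\liminf m\lambda_m=0$, then (2) is inconsistent for some universal continuous kernel and some dense sequence of centers.*

**Proof.** *The distribution.* Choose $w_-<0<w_+$ with $V(w_\pm)=1$, and put $W=\max|w_\pm|$. For $w$ uniform on $[w_-,w_+]$, let $v(t)=\mathbf EV(w-t)$ and $v_0=v(0)>0$. The derivative
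$$v'(t)=\frac{V(w_--t)-V(w_+-t)}{w_+-w_-}$$
has the sign of $t$. So $0$ is the unique minimizer of $v$, and $\mathbf EV'(w)=0$.

Fix $\theta\in(0,1)$ with $LW\sqrt{2\theta}\le v_0/16$. Identify $[0,1]$ with the first coordinate edge of $X$, and write $\|\cdot\|_p$ for the $L^p$ norm on this edge. With probability $\theta$, draw $x$ uniformly from the edge and, independently, $w$ uniformly from $[w_-,w_+]$. Call such an observation noisy. Otherwise let $(x,w)=(0,0)$. Then $\mathcal E^*=\mathcal E(0)=\theta v_0$.

By convexity, for every $s>0$ there is $c_s>0$ with $v(t)-v_0\ge c_s(|t|-s)$ for all $t$. Hence consistency would imply $\|f_z\|_1\to0$ in probability.

Put $H_i=V'(w_i)$ for noisy observations and $H_i=0$ for the others. Almost surely $H_i$ is a generalized gradient of $V$ at $w_i$. Also $|H_i|\le L$ and $\mathbf E(H_i\mid x_i)=0$. Convexity gives
$$\mathcal E_z(0)-\mathcal E_z(f)\le\Lambda(f):=\frac1m\sum_iH_if(x_i). \tag{14}$$

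*The kernel.* Let $\phi_l(x)=\sqrt2\sin(2\pi4^lx^{(1)})$, where $x^{(1)}$ is the first coordinate. These functions are orthonormal on the edge and vanish at $0$. A signed sum of four powers of $4$ vanishes only by cancellation in pairs. So every linear combination $h$ of the $\phi_l$ satisfies $\|h\|_4^4\le3\|h\|_2^4$. Hölder's inequality then gives $\|h\|_2\le\sqrt3\|h\|_1$.

Let $(\psi_j)$ be dense in the unit ball of $C(X)$. Choose disjoint open balls $B_j\subset X\setminus\{0\}$, with $B_j$ within distance $1/j$ of $0$. Put $K_y=0$ for $y$ outside these balls. We define $K_y$ for $y\in B_j$ at stage $j$.

Choose a finite $(2/j)$-dense set $Y_j^0$ outside $\bigcup_{i\ge j}B_i$. The space $\mathcal L=\operatorname{span}\{K_y:y\in Y_j^0\}$ is already determined. Let $A$ be the operator that averages over the consecutive intervals of length $4^{-l_0}$ in $[0,1]$. Take $l_0$ so large that
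$$\|f-Af\|_1\le\tfrac12\|f\|_1,\qquad f\in\mathcal L .$$
Next choose $m=m_j>m_{j-1}$ large, with $m\lambda_m$ as small as required below. We require in particular $d=m-|Y_j^0|\ge m/2$. Put $I=\{l_0+1,\dots,l_0+d\}$.

Take continuous bumps $\chi_l$, $l\in I\cup\{0\}$, with values in $[0,1]$, maximum $1$, and disjoint supports in $B_j$. Define
$$K(x,y)=\frac1j\Big(\chi_0(y)\psi_j(x)+\sum_{l\in I}\chi_l(y)\phi_l(x)\Big),\qquad y\in B_j .$$
The pieces have disjoint supports and their sup norms tend to zero, so $K$ is continuous. It is universal because every $\psi_j/j$ is one of the $K_y$.

For $m=m_j$, use as centers $Y_j^0$ and one peak of each $\chi_l$, $l\in I$. Complete these lists to a dense sequence.

*The scheme fits the noise.* Consider
$$\tilde f=\frac1d\sum_{l\in I}\Big(\sum_iw_i\phi_l(x_i)\Big)\phi_l .$$
Its coefficients satisfy $\mathbf E\|\alpha\|^2\le2j^2W^2$. It fits the observations $(0,0)$ exactly. At a noisy observation,
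$$\tilde f(x_i)-w_i=\frac{w_i}d\sum_{l\in I}(\phi_l(x_i)^2-1)+\frac1d\sum_{i'\ne i}w_{i'}\sum_{l\in I}\phi_l(x_{i'})\phi_l(x_i).$$
Given that observation $i$ is noisy, the two terms are uncorrelated. By orthogonality their second moments are at most $W^2/d$ and $2\theta W^2$. Thus
$$\mathbf EF_z(\alpha_z)\le\theta LW\sqrt{2\theta+1/d}+2j^2W^2m\lambda_m\le\theta v_0/8$$
for a suitable $m_j$.

By Markov's inequality, $\mathcal E_z(f_z)\le\theta v_0/4$ with probability at least $1/2$. For large $m_j$, $\mathcal E_z(0)\ge3\theta v_0/4$ with probability at least $7/8$. By (14),
$$P\big(\Lambda(f_z)\ge\theta v_0/2\big)\ge3/8. \tag{15}$$

*Fitting the noise keeps $f_z$ away from zero.* Write a function of the hypothesis space as $f=f_1+f_2$, with $f_1\in\mathcal L$ and $f_2\in\operatorname{span}\{\phi_l:l\in I\}$. Since $Af_2=0$,
$$\|f_1\|_1\le2\|Af\|_1\le2\|f\|_1,\qquad\|f_2\|_2\le\sqrt3\|f_2\|_1\le3\sqrt3\|f\|_1 .$$
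The space $\mathcal L$ is finite dimensional and was fixed before $m_j$. So for large $m_j$, the law of large numbers gives $\Lambda(f_1)\le L\|f_1\|_1$ on all of $\mathcal L$, with probability at least $15/16$. Also $\mathbf E\sum_{l\in I}\Lambda(\phi_l)^2\le L^2$, so $\Lambda(f_2)\le4L\|f_2\|_2$ for all $f_2$, with probability at least $15/16$.

On both events, $\Lambda(f)\le23L\|f\|_1$ throughout the hypothesis space. Combining this with (15), for every $m=m_j$ we have
$$P\big(\|f_z\|_1\ge\theta v_0/(46L)\big)\ge1/4 .$$
Hence the scheme is inconsistent. $\square$

### 4.4 Proof of Theorems 2 and 3

All the necessity statements follow from Propositions 2(b), 3 and 4.

For sufficiency, Proposition 2(a) shows that $F_z(\alpha_z)\le\mathcal E^*+1$ with probability tending to one. On this event $f_z\in\mathcal B_R$, where $R=\sqrt{(\mathcal E^*+1)/\lambda_m}$. Fix $0<\eta<1/(2aL)$ and take $\ell(x,w,t)=V(w-t)-V(w)$.

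In Theorems 2(i) and 3(i) we have $R=O(m)$, and in Theorem 2(ii) we have $R=O(\sqrt m)$. By Proposition 1(a) and 1(b) respectively, $U(\mathcal B_R)\to0$ in probability.

In Theorem 3(ii), the centers are the sample points, so the reproducing property gives
$$\|f_z\|_K^2=\sum_i(\alpha_z)_if_z(x_i)\le m\|\alpha_z\|\int|f_z|\,d\rho_z .$$
With probability tending to one, the integral is bounded by a constant, by (1), and $\|\alpha_z\|\le R/\sqrt m=O(m)$. Thus $f_z$ lies in a deterministic ball of $\mathcal H_K$ of radius $O(m)$. For this ball, $U\to0$ in probability by Proposition 1(c).

In every case, insert $|f(x)|\le|w|+aV(w-f(x))+b$ into the definition of $U$. Applying the law of large numbers to $V(w)$ and $|w|$, we obtain
$$(1-2\eta aL)\,\mathcal E(f_z)\le(1+2\eta aL)\,\mathcal E_z(f_z)+4\eta L(|\rho|_1+b)+o_P(1).$$
By Proposition 2(a), $\limsup\mathcal E_z(f_z)\le\mathcal E^*$ almost surely. Since $\mathcal E(f_z)\ge\mathcal E^*$ and $\eta$ can be arbitrarily small, $\mathcal E(f_z)\to\mathcal E^*$ in probability. $\square$
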